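# Learning structured data from noisy unspecific reinforcement: a limit for perfect recall and a gain from forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how fast a perceptron can learn two-cluster Gaussian data from unspecific reinforcement when the teacher has output noise. The student keeps its weights fixed during each period of $L$ patterns and retains only their Hebbian sum. With perfect recall and $L\ge3$, no such student improves on the law $\epsilon_g\sim\alpha^{-1/2}$. Random forgetting of patterns changes the optimal law to $\alpha^{-1}$, and graded recall produces every exponent in between.

## 1 Introduction

An agent which is judged only after a series of actions must keep some record of them until the judgement arrives. The simplest record available to a neuron is one number per synapse, the sum of the Hebbian coincidences along the way. Such *traces* are a standard ingredient of reward modulated plasticity [5], and one would like to know how well one can learn from them at best.

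The question can be made precise in the association–reinforcement (AR) model [1, 2, 3], which has two steps:

1. During a period of $L$ patterns, a perceptron associates each pattern with its own answer.
2. It is then told its number of errors, and reweights all associations it recalls by a common factor.

For the resulting AR-Hebb rule with a noiseless teacher, simulations and flow equations describe the generalization error $\epsilon_g$ after $\alpha$ patterns per weight as follows:

a) For unstructured data and suitable fixed parameters, $\epsilon_g$ decays as a power of $\alpha$, with exponent at most $1/2$ [2].

b) For data drawn from two Gaussian clusters, Biehl, Kühn and Stamatescu [3] found that the parameters must be tuned during learning. They then obtained $\epsilon_g\sim\alpha^{-1/2}$.

c) Recalling each association only with probability $w<1$ appears to make no qualitative difference [3, 4].

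These findings concern one rule. Here we ask how far *any* use of the traces and error counts can improve on them. We work in the coarse grained model of [3], where the weights are fixed during a period, and let the teacher invert each answer with a probability $0<\nu<1/2$, which may be arbitrarily small.

For perfect recall and $L\ge3$ we prove that the exponent $1/2$ cannot be improved, even with unlimited computation and storage of all past traces. More precisely, if $L$ does not exceed the number of weights, $\nu\le1/4$ and $\alpha\ge L/\nu$, the optimal error is of order $\sqrt{\nu L/\alpha}$, and a tuned AR-Hebb rule attains it. We then find the optimal learning curve, up to constants, for every distribution of independent recall strengths in $[0,1]$. In particular, *every recall probability $0<w<1$ doubles the optimal exponent*. The noise is essential: for $\nu=0$ our upper bound gives $1/\alpha$ also with perfect recall. Finding c) is therefore not contradicted.

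The closest earlier results concern specific feedback, $L=1$. There, annealing gives the law $1/\alpha$ without noise [6]. Rules which emphasize patterns near the decision boundary, in the spirit of [8], approach or reach this law with output noise [6, 7], and Yan and Zhang [9] proved it up to logarithms for isotropic data. Our rule for imperfect recall borrows this emphasis and the stagewise narrowing used in [9], together with the familiar subtraction of a reward baseline [10].

For $L>1$, the flow equations of [11] describe particular policy gradient rules. Bounds for learning from label proportions [12, 13] concern learners which see the individual patterns. Lower bounds with reward and policy-score feedback [14] concern black-box optimization problems. Our sequence of laws $\alpha^{-1}$, $(\alpha\ln\alpha)^{-1/2}$, $\alpha^{-1/2}$ has a classical analogue in estimating the end point of a density on the line [15, 16]. We know of no earlier lower bound which covers all AR students and goes beyond the bound for labelled examples.

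Section 2 defines the model. Section 3 treats first perfect and then imperfect recall, and section 4 discusses the results. Two technical estimates are proved in the Appendix.

## 2 Learning rules for perceptrons under noisy unspecific reinforcement

Let $B$ and $C$ be unit vectors in $\mathbb R^N$, with $N\ge16$. The patterns are independent copies of

$$\xi=m\sigma C+g, \tag{1}$$

where $m\ge0$, $\sigma$ is a fair sign and $g$ is an independent standard Gaussian vector. This is the distribution underlying the flow equations of [3]. The teacher answers $\operatorname{sign}(B\cdot\xi)$, inverted independently with probability $\nu$. A training period has two parts:

**I.** The student chooses weights $J\neq0$, answers $s_l=\operatorname{sign}(J\cdot\xi_l)$ to $L$ new patterns, and forms the trace

$$h=\sum_{l=1}^L r_l\,s_l\,\xi_l. \tag{2}$$

The *recall strengths* $r_l\in[0,1]$ are drawn independently from a fixed law with $P(r_l>0)>0$. Perfect recall means $r_l=1$. In [3], $r_l$ equals $1$ with probability $w$ and $0$ otherwise.

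**II.** The student is told the number $K$ of its answers which differ from those of the teacher.

An *AR student* is any procedure, possibly randomized, which chooses the weights for each period, and its final weights, from the earlier pairs $(h,K)$. After a prescribed number $q$ of periods we set

$$\alpha=qL/N,\qquad \epsilon_g=\theta/\pi,$$

where $\theta$ is the angle between $J$ and $B$. Three points should be kept in mind:

a) The coarse grained AR-Hebb rule,

$$J\leftarrow J+\gamma\,(\lambda-K/L)\,h, \tag{3}$$

is an AR student for every tuning of $\gamma$ and $\lambda$ based on the past.

b) So are rules with nonlinear reinforcement, weight decay, averaging, replay of old traces, or exploratory choices of $J$.

c) The student has no access to the individual terms of (2), or to the $r_l$. In the lower bounds it may know $C$ and all parameters.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to positive constant factors. These constants, and those called $c,c',c''$, never depend on $N$, $J$, $B$, $C$ or the accuracy.

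For a period with weights $J$, let $\hat J=J/|J|$ and put

$$x_l=s_l\xi_l,\qquad u_l=\hat J\cdot x_l,\qquad d_l=\mathbf 1\{B\cdot x_l<0\}.$$

Then $K=\sum_l\chi_l$, where $\chi_l$ is the bit $d_l$ inverted with probability $\nu$. Given the sign $s_l\sigma_l$, the vector $x_l$ is a Gaussian with mean $ms_l\sigma_lC$ and unit covariance, conditioned on $J\cdot x_l>0$. Writing $\varphi$ for the standard normal density and $\mu=m\hat J\cdot C$, we find that

$$u_l\text{ has density }\varphi(u-\mu)+\varphi(u+\mu)\text{ on }u>0,\qquad E[s_l\sigma_l\mid u_l]=\tanh(\mu u_l). \tag{4}$$

The event $d_1=1$ is a double wedge of opening $\theta$ in the space of $\xi_1$. A projection of $\xi_1$ to at most three dimensions has a density which is $\lesssim e^{-|\xi|^2/4}$ everywhere and $\gtrsim1$ on the unit ball. Let $x^\parallel$ denote the projection of $x$ on the span of $J,B,C$. Polar coordinates give

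$$E\,d_1\asymp\theta,\qquad E\big[d_1|x_1^\parallel|^2\big]\lesssim\theta,\qquad E\big[d_1|B\cdot x_1|\big]\gtrsim\theta^2, \tag{5}$$

with constants depending only on $m$. Thus $\epsilon_g$ is comparable to the probability of disagreeing with the noiseless teacher.

The learning curves will be governed by one function. Let $U_2,\dots,U_L$ be uniform on $[0,1]$, independent of each other and of the $r_l$. Define

$$S=\sum_{l=2}^L r_lU_l,\qquad \psi(\varepsilon)=E\,\frac1{\varepsilon+S},\qquad \Phi(\varepsilon)=\varepsilon^2\psi(\varepsilon), \tag{6}$$

with $S=0$ for $L=1$. The variable $S$ measures how much the other patterns blur the field of a given pattern in the trace. Directly from (6),

$$a\,\Phi(\varepsilon)\le\Phi(a\varepsilon)\le a^2\,\Phi(\varepsilon)\qquad(a\ge1). \tag{7}$$

## 3 Optimal convergence behaviour of AR students

Two teachers at distance $\varepsilon$ disagree on a fraction of order $\varepsilon$ of the patterns. To see these disagreements against the noise, the student must recognize from the trace when one is likely. Both lower bounds rest on the following limit to this ability, which is proved in section 5.1.

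**Lemma 1.** *Fix $J$ and $0<\varepsilon\le1/5$. Let $f_1',f_1,\dots,f_L$ be functions of the form $x\mapsto\beta\cdot x+b$, each with $|\beta-B|+|b|\le\varepsilon$. Let $A$ be the event that $f_1(x_1)$ and $f_1'(x_1)$ differ in sign. Let $\mathcal G$ be the $\sigma$-field generated by $h$ and the signs of $f_2(x_2),\dots,f_L(x_L)$. Then*

$$E\big[P(A\mid\mathcal G)^2\big]\lesssim\Phi(\varepsilon),$$

*with a constant depending only on $L$ and $m$.*

The lower bounds hold even if the overlap $\eta=B\cdot C\in(-1,1)$ is known. We fix a unit vector $n_0\perp C$ and use the teachers

$$B(\omega)=\eta C+\omega+\sqrt{1-\eta^2-|\omega|^2}\;n_0,\qquad \omega\in\{C,n_0\}^\perp\cong\mathbb R^{N-2}. \tag{8}$$

### 3.1 Perfect recall

**Theorem 1.** *Let $r_l=1$, $3\le L\le N$, $0\le\nu\le1/4$ and $|\eta|<1$. There are $c_1,c_2>0$, depending only on $m$ and $\eta$, with the following properties.*

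*(a) For every $C$, every AR student and every $q\ge1$, there is a teacher with $B\cdot C=\eta$ for which*

$$E\,\epsilon_g^2\ge c_1\min\{1,\nu L/\alpha\}.$$

*(b) The rule (3), with the tuning and normalization described below, achieves for all $B$ and $C$*

$$E\,\epsilon_g^2\le c_2\big(\nu L/\alpha+L^2/\alpha^2\big).$$

*The tuning uses $m$ and $\nu$, but not $B$ or $C$.*

For $\nu>0$ the bounds match as soon as $\alpha\ge L/\nu$. In this subsection all constants depend only on $m$ and $\eta$, unless stated otherwise.

*Proof of (a).* We may assume $\nu>0$. Consider first one period with given $J$. Let $P_{\beta,b}$ be the law of $(h,K)$ when $d_l$ is replaced by $\mathbf 1\{\beta\cdot x_l+b<0\}$. Let $p_k(h;\beta,b)$ be the conditional probability of $K=k$ given $h$. The law of $h$ does not depend on $(\beta,b)$, and $p_k\ge\nu^L$ for $0\le k\le L$.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We claim that, for $\varepsilon=|\beta-B|+|b|\le1/5$,

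$$H^2(P_{B,0},P_{\beta,b})\lesssim L\varepsilon^2/\nu. \tag{9}$$

Divide the period into blocks of three, four or five patterns. Reveal the trace of each block and all the $\chi_l$, which can only increase $H$. Within a block, change the teacher for one pattern at a time.

Given the trace of the block and the other $d_l$, the bit $\chi_l$ of that pattern has a parameter in $[\nu,1-\nu]$. The change moves this parameter by at most $P(A\mid\mathcal G)$, in the notation of Lemma 1 applied to the block. It therefore costs $H^2\le E[P(A\mid\mathcal G)^2]/\nu$. This is $\lesssim\varepsilon^2/\nu$, because for a block

$$\psi\le E\,(U_2+U_3)^{-1}=2\ln2.$$

The triangle inequality for $H$ within a block, and subadditivity of $H^2$ over independent blocks, prove (9).

Next we bound the Fisher information. Given $h$ with $J\cdot h>0$, each $x_l$ has a density bounded by a multiple of $e^{-|x|^2/4}$. Hence $p_k(h;\beta,b)$ is locally Lipschitz in $(\beta,b)$ for $\beta\ne0$. The size of the Lipschitz constant will not matter. By the theorems of Rademacher and Fubini, for almost every $\omega$ the functions $p_k(h;B(\omega),0)$ are differentiable in $\omega$ for almost every $h$. Also, $B=B(\omega)$ lies outside the span of $J$ and $C$ for almost every $\omega$. Fix such a point.

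For a unit tangent vector $v\perp B,C$, let

$$\mathcal I_v=E\sum_k(\partial_vp_k)^2/p_k.$$

Fatou's lemma and (9) give $\mathcal I_v\lesssim L/\nu$. We show that the factor $L$ disappears if also $v\perp J$.

Write the component of $B$ orthogonal to $J$ and $C$ as $an$, with $a>0$ and $|n|=1$. Then

$$v\cdot x_l=v\cdot h/L+\zeta_l,\qquad n\cdot x_l=n\cdot h/L+\zeta_l'.$$

Here $\zeta$ and $\zeta'$ are independent centred Gaussian vectors with the same law. They are independent of $h$ and of the components of the $x_l$ orthogonal to $n,v$.

The fields $(B+tv)\cdot x_l$ contain these vectors only through $a\zeta'+t\zeta$. This has the law of $(a+\delta)\zeta'$, where $\delta=\sqrt{a^2+t^2}-a=O(t^2)$. Consequently, for fixed $h$,

$$p_k(h;B+tv,0)=p_k\Big(h;B+\delta n,\frac{t\,v\cdot h-\delta\,n\cdot h}L\Big)=p_k\Big(h;B,\frac{t\,v\cdot h}{L}\Big)+O(t^2).$$

Thus $\partial_bp_k$ exists at $b=0$ for almost every $h$, and $\partial_vp_k=(v\cdot h/L)\,\partial_bp_k$.

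Now $p_k(h;B,b)$ does not depend on $v\cdot h$, which is centred, has variance $L$ and is independent of the rest of $h$. Using (9) and Fatou's lemma once more,

$$\mathcal I_v=\frac1L\,E\sum_k\frac{(\partial_bp_k)^2}{p_k}\lesssim\frac1\nu.$$

The tangent space has an orthonormal basis in which all vectors but one are orthogonal to $J$. The trace of the Fisher matrix of one period is therefore $\lesssim(N+L)/\nu\le 2N/\nu$.

Finally put $d=N-2$ and $\ell=\sqrt{(1-\eta^2)/(4N)}$. Draw $\omega$ from the density $\prod_i\ell^{-1}\cos^2(\pi\omega_i/2\ell)$ on $[-\ell,\ell]^d$. On this cube the differential of (8) has norm at most $2$.

The likelihood of the whole record depends on $\omega$ only through the product of the $q$ factors $p_K$. It is Lipschitz in $\omega$, and its null sets do not depend on $\omega$. Since $\sum_kp_k=1$, the scores of the periods are martingale differences. The Fisher matrix $\mathcal I$ of the record thus satisfies $E\operatorname{tr}\mathcal I\lesssim qN/\nu$, however the student chooses its weights.

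The van Trees inequality [17] states that every estimator $\hat\omega$ obeys

$$E|\hat\omega-\omega|^2\ge\frac{d^2}{E\operatorname{tr}\mathcal I+d\pi^2/\ell^2}.$$

The right side is $\gtrsim\min\{1,\nu N/q\}$. Take for $\hat\omega$ the projection of the final $\hat J$ on $\{C,n_0\}^\perp$. Then $|\hat\omega-\omega|\le\theta$, and (a) follows. ∎

*Proof of (b).* One step of the rule uses two periods with the same $J$. The first supplies only its count $K'$. The second supplies $(h,K)$, and we apply (3) with

$$\lambda=\Big(1-\frac1L\Big)\frac{K'}L+\frac\nu L. \tag{10}$$

Write the update as $J\leftarrow J-\gamma G$, and let $\bar e=E\chi_1\lesssim\nu+\theta$. Then

$$G=\frac{Fh}{L},\qquad F=(K-L\bar e)-\Big(1-\frac1L\Big)(K'-L\bar e)+(\bar e-\nu).$$

Independence of the patterns gives $EG=E[(\chi_1-\nu)x_1]=(1-2\nu)E[d_1x_1]$. Since $J\cdot x_1\ge0$, (5) implies $(J-B)\cdot EG\gtrsim\theta^2$.

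For the second moment, $EF^2\lesssim L(\nu+\theta)$. The vector $h-h^\parallel$ is independent of $F$ and has mean square at most $LN$. Moreover $|h^\parallel|^2\le L\sum_l|x_l^\parallel|^2$, and by (5)

$$E\big[F^2|x_1^\parallel|^2\big]\lesssim L\bar e+E\big[\chi_1|x_1^\parallel|^2\big]\lesssim L(\nu+\theta).$$

Together these give $E|G|^2\lesssim(N+L)(\nu+\theta)$. We use $L\le N$ and absorb the term linear in $\theta$ by the inequality of arithmetic and geometric means, obtaining

$$E|J-\gamma G-B|^2\le|J-B|^2-c\gamma\theta^2+c'\gamma\,(\gamma N\nu+\gamma^2N^2). \tag{11}$$

Stage $j=1,2,\dots$ begins by normalizing $J$ to unit length. It uses $\gamma=2^{-j}/N$, and its number of steps is drawn uniformly from $\{0,\dots,T-1\}$, where $T=\lceil8/(c\gamma)\rceil$. Almost surely $J$ never vanishes.

Let $\Delta_j$ be the value of $E\theta^2$ after stage $j$. Summing (11) over $T$ steps gives

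$$\Delta_j\le\Delta_{j-1}/8+c''(\nu2^{-j}+4^{-j}).$$

As $\Delta_0\le\pi^2$, we obtain $\Delta_j\lesssim\nu2^{-j}+4^{-j}$. The first $j$ stages take at most a constant times $N2^j$ periods. Choosing the largest $j\ge0$ which is certain to fit into $q$ periods proves (b). ∎

### 3.2 Imperfect recall

We now allow any recall law. From here on, constants may depend on $L,m,\eta,\nu$ and on this law.

**Theorem 2.** *Fix $L\ge1$, $m\ge0$, $|\eta|<1$, $0<\nu<1/2$ and a recall law. There are $c_1,c_2,\varepsilon_0>0$ such that the following holds for all $N\ge16$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) Fix $C$. If an AR student reaches $\epsilon_g\le\varepsilon$ with probability at least $3/4$ for every teacher with $B\cdot C=\eta$, then*

$$\alpha\ge c_1/\Phi(\varepsilon).$$

*(b) The on-line rule (13) below reaches $\epsilon_g\le\varepsilon$ with probability at least $3/4$, for all $B$ and $C$, with*

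$$\alpha\le c_2/\Phi(\varepsilon).$$

*Its schedule depends on $N$, $\varepsilon$ and the fixed parameters, but not on $B$ or $C$.*

The optimal error is thus given by $\alpha\,\Phi(\epsilon_g)\asymp1$. The main cases are these.

| Recall | $\psi(\varepsilon)\asymp$ | Optimal $\epsilon_g\asymp$ |
|---|---|---|
| any law, $L=1$ | $1/\varepsilon$ | $\alpha^{-1}$ |
| perfect, $L=2$ | $\ln(1/\varepsilon)$ | $(\alpha\ln\alpha)^{-1/2}$ |
| perfect, $L\ge3$ | $1$ | $\alpha^{-1/2}$ |
| with probability $0<w<1$, any $L$ | $1/\varepsilon$ | $\alpha^{-1}$ |
| $P(r_l\le t)=t^\kappa$, $\ 0<\kappa(L-1)<1$ | $\varepsilon^{\kappa(L-1)-1}$ | $\alpha^{-1/(1+\kappa(L-1))}$ |

The first three lines follow directly from (6). In the fourth, $P(S=0)=(1-w)^{L-1}>0$. In the last, $P(r_lU_l\le t)\asymp t^\kappa$ for $t\le1$, so that $P(S\le t)\asymp t^{\kappa(L-1)}$, and integration by parts gives $\psi$. Hence every exponent between $1/2$ and $1$ is optimal for some recall law, at every $L\ge2$.

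*Proof of (a).* Take a maximal $7\varepsilon$-separated set in the ball $|\omega|\le14\varepsilon$. By comparison of volumes it has at least $2^{N-2}$ points. The corresponding teachers (8) are at distance at least $7\varepsilon>2\pi\varepsilon$ from each other, so an estimate with $\epsilon_g\le\varepsilon$ identifies the true one. They all lie within $28\varepsilon$ of $B(0)$. We take $\varepsilon_0$ so small that they are defined and $28\varepsilon_0\le1/5$.

Let $B$ be one of these teachers, and fix $J$. Let $A_l$ be the event that $B$ and $B(0)$ disagree on $x_l$. The trace has the same law under both teachers. The conditional probabilities of $K=k$ given $h$ are at least $\nu^L$ and differ by at most $\sum_lP(A_l\mid h)$. Bounding relative entropy by the $\chi^2$ divergence, we get for one period

$$\mathrm{KL}\le(L+1)\,\nu^{-L}\,E\Big(\sum_lP(A_l\mid h)\Big)^2\lesssim\Phi(\varepsilon). \tag{12}$$

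The last step uses Jensen's inequality, Lemma 1 and (7).

This bound is uniform in $J$. By the chain rule, the relative entropy of the whole records is $\lesssim q\Phi(\varepsilon)$. Fano's inequality [18] states that if one of $n$ equally likely laws $P_i$ can be identified with probability $3/4$, then for every law $P_0$

$$\tfrac34\ln n\le\ln2+\max_i\mathrm{KL}(P_i\|P_0).$$

It follows that $q\Phi(\varepsilon)\gtrsim N$. ∎

To reach this bound, the student must attend to periods whose trace has a small field. We keep $|J|=1$ and again use two periods per step, the first supplying $K'$ and the second $(h,K)$. With $\tau=J\cdot h=\sum_lr_lu_l$, the rule is

$$J\leftarrow\frac{J-\gamma G}{|J-\gamma G|},\qquad G=(K-K')\,W(\tau)\,(h-\tau J),\qquad W(\tau)=\frac{\mathbf 1\{\tau\le\tau_0\}}{\rho\tau_0+\tau}. \tag{13}$$

The reinforcement remains unspecific, since all recalled associations receive the same factor. Section 5.2 proves the following.

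**Lemma 2.** *There is a constant $\tau_0\in(0,1]$ such that, for $0<\rho\le2$ and $|J-B|^2\le15/4$,*

$$-B\cdot EG\gtrsim\theta^2\psi(\rho+\theta),\qquad E|G|^2\lesssim N\psi(\rho).$$

*Proof of (b).* Let $D_t=|J_t-B|^2$ after $t$ steps. Since $G\perp J$, the normalization in (13) is the projection onto the unit ball, and cannot increase the distance from $B$. Therefore

$$D_{t+1}\le D_t+2\gamma B\cdot G_t+\gamma^2|G_t|^2. \tag{14}$$

Consider a stage which starts with $D_0\le\rho^2\le3$. For a number $k\ge1$, run $T$ steps with

$$\gamma=\frac{\rho^2}{k^2N},\qquad T=\Big\lceil\frac k{\gamma\psi(\rho)}\Big\rceil\le\frac{2k^3N}{\Phi(\rho)}.$$

Here we used $\gamma\psi(\rho)\le1$. We claim that $P(D_T>\rho^2/4)\lesssim1/k$.

Say that the process *escapes* when first $D_t>5\rho^2/4$. Before escape we have $D_t\le\theta^2\le4\rho^2$ and $\psi(\rho+\theta)\ge\psi(\rho)/3$, and Lemma 2 applies. In particular $B\cdot G_t$ has nonpositive conditional mean.

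Stop the sums in (14) at escape or at time $T$. The sum of the terms $\gamma^2|G_t|^2$ has mean $\lesssim\gamma^2N\psi(\rho)T\le2\rho^2/k$. Since $|B\cdot G_t|^2\le D_t|G_t|^2$, the centred terms $2\gamma B\cdot G_t$ form a martingale with variance $\lesssim\rho^4/k$. Escape requires one of these two sums to exceed $\rho^2/8$. By the inequalities of Markov and Doob, this has probability $\lesssim1/k$.

Let $\bar D_t=E[D_t;\text{ no escape up to }t]$. Lemma 2 and (14) give, with $0<c\le1$,

$$\bar D_{t+1}\le\big(1-c\gamma\psi(\rho)\big)\bar D_t+c'\gamma^2N\psi(\rho).$$

Hence $\bar D_T\lesssim\rho^2(e^{-ck}+k^{-2})$, and Markov's inequality proves the claim.

Now start from a uniformly random unit vector. By symmetry and Chebyshev's inequality, $P(J\cdot B<-1/2)\le2/N\le1/8$. Otherwise $|J-B|^2\le3$.

Let $\rho_j=\sqrt3\,2^{-j}$, and let $n$ be the first index with $\rho_n\le\varepsilon$. Run stages $j=0,\dots,n-1$ with $\rho=\rho_j$ and $k=k_0(n-j)^2$. For a large constant $k_0$, their failure probabilities add up to at most $1/8$. With probability at least $3/4$ we therefore end with $\epsilon_g\le|J-B|/2\le\varepsilon$. By (7), the number of periods is

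$$\lesssim N\sum_{j<n}\frac{(n-j)^6}{\Phi(\rho_j)}\le\frac N{\Phi(\varepsilon)}\sum_{i\ge1}i^6\,2^{1-i}\lesssim\frac N{\Phi(\varepsilon)}.\qquad∎$$

### 3.3 Weights which change during a period

In the microscopic rule of [3], the association $a_1s_l\xi_l/\sqrt N$ is added to $J$ at once and may change later answers in the same period. We show that, for perfect recall and bounded relative learning rate, this does not affect Theorem 2(a) in the thermodynamic limit.

Allow the student to select, before each period, an event $\mathcal E$ determined by the coming patterns. If $\mathcal E$ occurs, it may answer in any way and keep all the patterns. The contribution of $\mathcal E$ to the relative entropy of the period is at most $P(\mathcal E)L\ln(1/\nu)$. On the complement, the argument for (12) applies with $P(A_l\mid h)^2$ replaced by

$$\frac{P(A_l\cap\mathcal E^c\mid h)^2}{P(\mathcal E^c\mid h)}\le2P(A_l\mid h)^2+P(\mathcal E\mid h).$$

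This inequality follows by distinguishing whether $P(\mathcal E\mid h)\le1/2$. If always $P(\mathcal E)\le\delta$, the conclusion of Theorem 2(a) becomes $\alpha(\Phi(\varepsilon)+\delta)\gtrsim1$.

For the microscopic rule, let $\mathcal E$ be the event that some answer differs from that of the initial weights $J$. The displacement of the weights before any pattern is independent of that pattern and has mean length $\lesssim|a_1|$. By (5), $P(\mathcal E)\lesssim|a_1|/|J|$. Every tuning between periods which keeps $|a_1|\lesssim|J|/\sqrt N$ thus requires

$$\alpha\big(\Phi(\varepsilon)+N^{-1/2}\big)\gtrsim1$$

to reach the accuracy of Theorem 2(a). The correction vanishes as $N\to\infty$.

## 4 Summary and Discussion

For the structured data of [3] and a teacher with output noise, we have found the best learning curve obtainable from Hebbian traces and error counts, up to constant factors. With perfect recall and $L\ge3$ it has the exponent $1/2$, the value found in [3] for one rule without noise. In the range where the bounds of Theorem 1 match, no processing of the traces improves on a tuned AR-Hebb rule by more than a factor independent of $N$, $L$ and $\nu$.

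The obstacle is the summation of the patterns. A student can overcome output noise by concentrating on patterns close to its decision boundary, but the trace shows only the sum of the fields. With three or more terms this sum is small too rarely to change the exponent. Forgetting occasionally leaves one pattern alone in the trace, and such periods suffice for the law $1/\alpha$, although the error count still refers to all $L$ answers. A student with perfect recall cannot imitate this afterwards, because the thinned sum cannot be recovered from the complete one.

In the microscopic rule of [3] with $w<1$, the complete sum enters the association step and the thinned sum the reinforcement step. Access to both leaves the optimal law at $1/\alpha$. Indeed, the complete sum may be ignored, and the case $L=1$, $r_1=1$ of Theorem 2(a) is equivalent to learning from individually labelled patterns, by the symmetry $\xi\to-\xi$.

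We have not determined the optimal prefactors. Those of Theorem 2 deteriorate with $L$, and at fixed $w$ isolated recalls become exponentially rare, so the gain from forgetting may set in late. The rule (13) also uses the target accuracy in its schedule. Finally, the lower bounds concern students which answer as a perceptron and cannot select the terms of their trace. A student able to make recall depend on its own confidence lies outside this class.

## 5 Appendix

### 5.1 What a trace reveals about one pattern

We prove Lemma 1. Constants here depend only on $L$ and $m$, and we take $|J|=1$.

*Reduction to one dimension.* If $|B\cdot J|\ge1/\sqrt2$, put $n=J$. Otherwise let $n$ be the unit vector along $B-(B\cdot J)J$. In both cases $|B\cdot n|\ge1/\sqrt2$. Write $x_l=z_ln+\tilde x_l$ with $\tilde x_l\perp n$. Let $\mathcal F$ be generated by all the $r_l$, $s_l\sigma_l$ and $\tilde x_l$.

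Given $\mathcal F$, the $z_l$ are independent. Their densities $p_l(z)$ are proportional to $e^{-(z-\mu_l)^2/2}$, with $|\mu_l|\le m$, on $(0,\infty)$ in the first case and on $\mathbb R$ in the second. Consequently

$$(1+|z|)\,p_l(z)\lesssim1,\qquad p_l(z+t)\gtrsim p_l(z)\quad\text{for }|t|\le\frac1{1+|z|}, \tag{15}$$

provided that $z+t$ lies in the support.

Each function $\beta\cdot x+b$ in the lemma has a slope along $n$ of modulus at least $1/2$, with the sign of $B\cdot n$. As a function of $z_1$, it has a zero whose distance from that of $B\cdot x_1$ is at most

$$2|(\beta-B)\cdot\tilde x_1|+2\varepsilon+2\sqrt2\,\varepsilon\,|B\cdot\tilde x_1|.$$

Thus $A$ is the event that $z_1$ lies in an $\mathcal F$-measurable interval of length $\varepsilon Z$. Here $EZ^2\lesssim1$, and $Z$ is independent of the recall strengths.

For $l\ge2$, the zero of $f_l$ cuts the support of $z_l$ into at most two intervals. Let $I_l$ be the one containing $z_l$, and define

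$$g_l=\min\Big\{z_l-\inf I_l,\ \frac1{1+|z_l|}\Big\},\qquad M=\max_{l\ge2}r_lg_l\le1,$$

with $M=0$ if $L=1$. By (15), lowering $z_l$ by less than $g_l$ keeps it in $I_l$ and reduces its density by at most a constant factor.

The densities and first absolute moments of the $z_l$ are bounded, so $P(g_l\le t\mid\mathcal F)\lesssim t$. The $g_l$ are therefore conditionally independent and stochastically larger than $cU_l$. Since $M\ge L^{-1}\sum_{l\ge2}r_lg_l$, we obtain

$$E\Big[\frac1{\varepsilon+M}\,\Big|\,\mathcal F\Big]\lesssim E\Big[\frac1{\varepsilon+S}\,\Big|\,r_2,\dots,r_L\Big]. \tag{16}$$

Let $\mathcal H$ be generated by $\mathcal F$, the intervals $I_2,\dots,I_L$ and $\sum_lr_lz_l$. It contains $\mathcal G$. We shall show that every $\mathcal F$-measurable interval $I$ of length at most $\varepsilon$ satisfies

$$E\big[P(z_1\in I\mid\mathcal H)^2\,\big|\,\mathcal F\big]\lesssim\varepsilon^2\,E\Big[\frac1{\varepsilon+M}\,\Big|\,\mathcal F\Big]. \tag{17}$$

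This suffices. The interval defining $A$ is covered by at most $1+Z$ such intervals. Minkowski's inequality, (17) and (16) then give

$$E\big[P(A\mid\mathcal H)^2\big]\lesssim E(1+Z)^2\;\Phi(\varepsilon),$$

and Jensen's inequality passes from $\mathcal H$ to $\mathcal G$.

*Proof of (17).* Condition on $\mathcal F$ and on $I_2,\dots,I_L$. The $z_l$ remain independent. If $r_1=0$, then $P(z_1\in I\mid\mathcal H)\lesssim\varepsilon$, which suffices because $M\le1$. If $r_l=0$ for all $l\ge2$, then $M=0$, and the bound $P(z_1\in I)\lesssim\varepsilon$ suffices.

In the remaining case put

$$Y=\sum_{l\ge2}\frac{r_l}{r_1}z_l,\qquad X=z_1+Y,\qquad \bar M(y)=E[M\mid Y=y].$$

Let $p_Y$ and $p_X$ be the densities of $Y$ and $X$. On the event $r_lg_l>t>0$, we can lower $Y$ by $t$ by lowering $z_l$ by $tr_1/r_l<g_l$. For every Borel set $V$ this gives

$$P(Y\in V-t)\gtrsim P(Y\in V,\ r_lg_l>t).$$

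Summing over $l$, we find that for almost all $(y,t)$ with $t>0$,

$$p_Y(y-t)\gtrsim p_Y(y)\,P(M>t\mid Y=y).$$

Together with (15) and $\min\{M,a\}\ge aM$ for $0\le a\le1$, this yields

$$p_X(z+y)\ge\int_0^{1/(1+|z|)}p_1(z+t)\,p_Y(y-t)\,dt\gtrsim\frac{p_1(z)\,p_Y(y)\,\bar M(y)}{1+|z|}.$$

The conditional density $k(z\mid X)$ of $z_1$ given $X$ therefore satisfies, almost surely,

$$k(z_1\mid X)\lesssim\frac{1+|z_1|}{\bar M(Y)}. \tag{18}$$

Split the event $z_1\in I$ into the part $A'$ where $\bar M(Y)\le\varepsilon$ and the remaining part $A''$. As $z_1$ and $Y$ are independent,

$$E\big[P(A'\mid X)^2\big]\le P(A')\lesssim\varepsilon\,P(\bar M\le\varepsilon).$$

For $A''$ we use the Cauchy–Schwarz inequality on $I$, followed by (18) and (15):

$$E\big[P(A''\mid X)^2\big]\le\varepsilon\,E\big[\mathbf 1_{A''}\,k(z_1\mid X)\big]\lesssim\varepsilon^2\,E\,\frac{\mathbf 1\{\bar M>\varepsilon\}}{\bar M}.$$

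The sum of the two bounds is $\lesssim\varepsilon^2E(\varepsilon+\bar M)^{-1}\le\varepsilon^2E(\varepsilon+M)^{-1}$, by Jensen's inequality. Averaging over $I_2,\dots,I_L$ proves (17). ∎

### 5.2 Expectation values for the rule (13)

We prove Lemma 2. Put $S'=\sum_{l\ge2}r_lu_l$. By (4), the density of $u_l$ is less than $1$, and that of $2u_l$ is $\gtrsim1$ on $[0,1]$. For every nonnegative nonincreasing function $f$ we therefore have

$$Ef(S')\le Ef(S),\qquad Ef(2S')\gtrsim Ef(S). \tag{19}$$

*The mean.* Until $\tau_0$ has been chosen, constants do not depend on it. We may assume $\theta>0$. The hypothesis gives $\cos\theta\ge-7/8$, and hence $\sin\theta\ge\theta/6$.

Write $B=J\cos\theta+n\sin\theta$, with $n\perp J$ a unit vector, and let $y_l=n\cdot x_l$. Then $d_l=\mathbf 1\{y_l<-u_l\cot\theta\}$. Given $u_l$, the variable $y_l$ is a mixture of two normal laws with unit variance and means $\pm m\,n\cdot C$. By (4), its conditional mean $\bar y_l$ satisfies $|\bar y_l|\le m^2u_l$.

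Let $\bar d=Ed_1$. Averaging over the noise and the first period replaces $K-K'$ by $(1-2\nu)\sum_l(d_l-\bar d)$. Conditioning on all $u_l$ and $r_l$, we get

$$-\frac{n\cdot EG}{1-2\nu}=R_1-R_2,$$

where

$$R_1=-L\,E\big[W(\tau)\,r_1\operatorname{Cov}(d_1,y_1\mid u_1)\big],\qquad R_2=L\,E\Big[(d_1-\bar d)\,W(\tau)\sum_lr_l\bar y_l\Big].$$

For independent copies $y,y'$ of an integrable variable,

$$-\operatorname{Cov}(\mathbf 1\{y<t\},y)=E\big[(y'-y)\,\mathbf 1\{y<t\le y'\}\big]\ge0.$$

For $|t|\le1$ this is at least $2P(y<-1)P(y>1)$. Hence $-\operatorname{Cov}(d_1,y_1\mid u_1)$ is always nonnegative, and is $\gtrsim1$ when $u_1\le\sin\theta$.

Put $a=\min\{\sin\theta,\tau_0/2\}$ and $f(s)=\mathbf 1\{s\le\tau_0\}/(\rho\tau_0+a+s)$. On the event $u_1\le a$ we have $W(\tau)\ge f(2S')$. With $\pi_0=P(S\le\tau_0)>0$, (19) and $Er_1>0$ give

$$R_1\gtrsim a\,Ef(S)\ge\frac{a\,\pi_0}{4\tau_0}\gtrsim\pi_0\min\{\theta/\tau_0,1\}. \tag{20}$$

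Since $|\sum_lr_l\bar y_l|\le m^2\tau$, we also have

$$|R_2|\le Lm^2\,E\big[|d_1-\bar d|\,\mathbf 1\{0<\tau\le\tau_0\}\big].$$

We bound this in two ways. First, $\tau\le\tau_0$ implies $S'\le\tau_0$, an event independent of $d_1$. By (5) and (19), $|R_2|\lesssim\theta\pi_0$.

Second, $0<\tau\le\tau_0$ implies that some term $r_lu_l$ lies in $(0,\tau_0]$, while the others sum to at most $\tau_0$. This gives $|R_2|\lesssim\delta_0\pi_0$, where $\delta_0=P(0<r_1U\le\tau_0)$ and $U$ is an independent uniform variable on $[0,1]$. Thus

$$|R_2|\lesssim\pi_0\min\{\theta,\delta_0\}. \tag{21}$$

Now $\delta_0\to0$ as $\tau_0\to0$. By (20) and (21) we can fix $\tau_0$ so small that $|R_2|\le R_1/2$ for all admissible $J$ and $\rho$.

With $\tau_0$ fixed, $a\gtrsim\theta$ and $\rho\tau_0+a\le\rho+\theta$. Two nonincreasing functions of $S$ are nonnegatively correlated, so $Ef(S)\ge\pi_0\psi(\rho+\theta)$. We conclude that

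$$-B\cdot EG=-\sin\theta\;n\cdot EG\gtrsim\theta^2\psi(\rho+\theta).$$

*The second moment.* We have $|K-K'|\le L$. Given the $u_l$ and $r_l$, the mean of $|h-\tau J|^2$ is at most $L(N+m^2)\sum_lr_l^2$. Integrating over $u_1$, whose density is less than $1$, and using (19), we obtain

$$E|G|^2\lesssim N\,E\,\frac{r_1^2}{(\rho\tau_0+r_1u_1+S')^2}\le N\,E\,\frac1{\rho\tau_0+S'}\le\frac{N\psi(\rho)}{\tau_0}.\qquad∎$$
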